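# A Short Proof of the Boosting Theorem for Extreme Multi Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Choromanska, Agarwal and Langford on the number of splits after which a top-down tree over $k$ labels has small leaf entropy. Its existing proofs rest on the strong concavity of entropy on the simplex of label distributions. We work instead with the entropy of the routing bit, so that one second derivative suffices. The resulting proof takes a few lines, needs no balance condition, and improves the exponent. Separately, we show that the original statement omits a normalization by the initial entropy. This normalization cannot be dropped in general, and we give conditions under which it can.

## 1 Introduction

The question studied here is how quickly weak binary splits purify a large set of labels. Let $G_t$ be the average entropy of the label at the leaves after $t$ splits, so that $G_0\le\ln k$. Let $\gamma\in(0,\frac12]$ be the advantage of the weak hypotheses. Theorem 1 of Choromanska et al. (2013) asserts, for $\epsilon\le1$, that the entropy is at most $\epsilon$ after

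$$N(\epsilon)=\left(\frac1\epsilon\right)^{4(1-\gamma)^2\ln k/\gamma^2}$$

splits. The recurrence behind that theorem controls only the ratio $G_t/G_0$, and without a normalization the statement is false. For example, $N(1)=1$, but one split of eight equally likely labels leaves entropy at least $\ln4>1$.

We prove that $N(\epsilon)$ splits give $G_t\le\epsilon^2G_0$. This is the normalized theorem for every $\epsilon$, with $\epsilon$ improved to $\epsilon^2$. It is also the theorem exactly as printed whenever $\epsilon\le1/\ln k$.

Several earlier works bear on this result. Kearns and Mansour (1999) introduced, for two labels, the scheme of splitting a heavy leaf and solving the resulting recurrence. Choromanska et al. (2013) and Choromanska and Langford (2015) extend it to $k$ labels. They compute the label distributions of both children, invoke strong concavity of entropy in the $\ell_1$ norm, convert the $\ell_1$ distance into their objective, bound a balance factor, and solve the recurrence by the argument of Kearns and Mansour. Choromanska et al. (2016) follow the same route and include a normalization, obtaining the count $(2\ln k/\epsilon)^{4(\ln2)(1-\gamma)^2\ln k/\gamma^2}$. Short treatments of the recurrence appear in Mansour and McAllester (1999), Takimoto and Maruoka (2003) and Daumé et al. (2017), and Takimoto and Maruoka also read the gain of a split as a mutual information. These three analyses take the gain at each node as their assumption, whereas here it must be derived from the objective.

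We keep the heavy-leaf scheme and sum the recurrence directly, as those works do. The simplification lies in deriving the gain. The routing bit tells as much about the label as the label tells about the routing bit, and the latter quantity involves only the binary entropy function. The children's label distributions, the strong concavity theorem and the balance factor then never appear. The inequality we arrive at is a classical one, an instance of Pinsker's inequality (Cover and Thomas, 2006), but this instance can be proved on the spot.

The whole proof consists of Lemma 1 and display (1). Section 4 concerns only the normalization and is not used in the proof.

## 2 Splitting criterion

### 2.1 The objective function

Let $(x,y)$ be a random example with label $y\in\{1,\dots,k\}$, where $k\ge2$. Each internal node holds a hypothesis $h\in\mathcal H$ and sends $x$ to the right exactly when $h(x)>0$. The weight $w(n)$ of a node $n$ is the probability of reaching it. Conditionally on reaching $n$, put

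$$\pi_i=\Pr(y=i),\qquad P_i=\Pr(h(x)>0\mid y=i),\qquad p=\Pr(h(x)>0)=\sum_i\pi_iP_i .$$

Here $i$ ranges over the labels present at $n$, meaning those with $\pi_i>0$. We write $\pi_{ni}$ when the node matters, and call a node *pure* if only one label is present. The objective of Choromanska et al. (2013) and the entropy of a tree with leaf set $\mathcal L$ are

$$\Omega(h)=2\sum_i\pi_i|P_i-p|,\qquad G=\sum_{n\in\mathcal L}w(n)\sum_i\pi_{ni}\ln\frac1{\pi_{ni}} .$$

### 2.2 The entropy removed by a split

**Lemma 1.** *Splitting a leaf of weight $w$ by $h$ lowers $G$ by at least $w\,\Omega(h)^2/2$.*

*Proof.* Condition on reaching the leaf, and let $B$ be the indicator of $h(x)>0$. Write $H$ for Shannon entropy and $b(u)=-u\ln u-(1-u)\ln(1-u)$. The decrease in $G$ is $w$ times

$$H(y)-H(y\mid B)=H(B)-H(B\mid y)=b(p)-\sum_i\pi_i\,b(P_i),$$

where the first equality comes from expanding $H(y,B)$ in both orders. Since $b''(u)=-\frac1{u(1-u)}\le-4$, the function $b(u)+2(u-p)^2$ is concave on $[0,1]$. Jensen's inequality for this function, and then for the square, gives

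$$b(p)-\sum_i\pi_i\,b(P_i)\ \ge\ 2\sum_i\pi_i(P_i-p)^2\ \ge\ \frac{\Omega(h)^2}2. \qquad\square$$

## 3 Boosting statement

The tree starts as a single leaf. Each round splits a heaviest impure leaf by a hypothesis that maximizes $\Omega$ there. If all leaves become pure, growth stops and $G_t=0$ from then on.

**Definition 1** (Weak Hypothesis Assumption). *Let $\gamma\in(0,\frac12]$. A hypothesis is $\gamma$-weak at a node if $|P_i-p|\ge\gamma$ for every label present there. The assumption is that $\mathcal H$ contains a $\gamma$-weak hypothesis at every node that is split.*

The original assumption asks for this under every distribution. We ask for it only where it is used, since it cannot hold when a single label is present. For the same reason, a heaviest leaf that satisfies the assumption is impure, so our rule covers splitting the heaviest leaf overall.

Just before the $s$-th split there are $s$ leaves. If the chosen leaf has weight $w$, each leaf contributes at most $w\ln k$ to the entropy, so $w\ge G_{s-1}/(s\ln k)$. The maximizer has $\Omega\ge2\gamma$, because a $\gamma$-weak hypothesis does. With $a=2\gamma^2/\ln k$, Lemma 1 gives

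$$G_s\ \le\ G_{s-1}-2\gamma^2w\ \le\ \Big(1-\frac as\Big)G_{s-1}\ \le\ e^{-a/s}\,G_{s-1}. \tag{1}$$

Multiply these inequalities and use $\sum_{s=1}^t1/s\ge\ln(t+1)$. Since $N(\epsilon)^{-a}=\epsilon^{8(1-\gamma)^2}\le\epsilon^2$, we have proved the theorem.

**Theorem 1.** *Under the Weak Hypothesis Assumption, for all $t\ge0$,*

$$G_t\le G_0\,(t+1)^{-2\gamma^2/\ln k}.$$

*Hence for every $\epsilon\in(0,1]$, any $t\ge N(\epsilon)$ splits give $G_t\le\epsilon^2G_0$. In particular they give $G_t/\ln k\le\epsilon$ always, and $G_t\le\epsilon$ whenever $\epsilon\, G_0\le1$.*

The endpoint $\epsilon=0$ corresponds to $G_t\to0$. For an arbitrary absolute threshold $\epsilon>0$, the theorem shows that $(\ln k/\epsilon)^{\ln k/(2\gamma^2)}$ splits suffice. This improves both the base and the exponent of Choromanska et al. (2016).

The proof also covers two variants of the setting.

- It uses only that each split has $\Omega\ge2\gamma$. So it holds under the weaker, averaged assumption of Choromanska and Langford (2015), and exact maximization is unnecessary.
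- The original analysis allows a factor of two in the choice of leaf, so that only $w\ge G_{s-1}/(2s\ln k)$ is known. Then (1) holds with $a/2$ in place of $a$, and $N(\epsilon)$ splits still give $G_t\le\epsilon^{4(1-\gamma)^2}G_0\le\epsilon\,G_0$.

## 4 The normalizing factor

It remains to examine the unnormalized claim $G_t\le\epsilon$ when $\epsilon$ is fixed and $k$ is large. Its truth depends on whether the hypotheses placed in the nodes are themselves $\gamma$-weak. A maximizer of $\Omega$ need not be.

### 4.1 Splits that maximize the objective

For maximizers, the unnormalized claim fails at every fixed threshold.

**Lemma 2.** *Let $\gamma=\frac18$ and fix $\epsilon\in(0,1]$. For arbitrarily large $k$ there are a distribution, a class $\mathcal H$ and a run of the algorithm that satisfy Definition 1 and have $G_t>\epsilon$ at $t=\lceil N(\epsilon)\rceil$.*

*Proof.* Take labels $y=(j,u)$ with $j\in\{1,\dots,J\}$ and $u\in\{0,1\}^m$, so that $k=J2^m$. Let $\Pr(j\ge r)=2^{1-r}$ for $1\le r\le J$, and let $u$ be uniform and independent of $j$. The input $x$ consists of $y$ and a supply of independent coins.

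We first describe a tree with stages $r=1,\dots,J$. Stage $r$ asks $m$ questions. The answer to the $\ell$-th is $u_\ell$ if $j=r$, and a fresh fair coin otherwise. If $r<J$, the stage then asks whether $j=r$. The answer yes leads to a pure leaf, and the answer no starts stage $r+1$. The leaves at the end of stage $J$ are also pure.

The first $m$ answers of a stage are independent of $j$. So at every internal node of stage $r$, the event $j=r$ has probability $\frac12$ if $r<J$ and probability $1$ if $r=J$. It follows that every split has $p=\frac12$ and $\frac12\le\Omega\le1$.

For each internal node $n$, put two hypotheses in $\mathcal H$.

- The hypothesis $h_n$ answers the question of $n$ on inputs reaching $n$, and is a fresh fair coin elsewhere. At a proper ancestor $n'$ its objective is $w(n)/w(n')$ times its objective at $n$, hence at most $\frac12$. At every other node different from $n$ its objective is $0$.
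- The hypothesis $g_n$ uses a set of labels that has probability $\frac12$ at $n$. This set is $\{j=r\}$ in a stage $r<J$, and $\{u_\ell=1\}$ at question $\ell$ of stage $J$. Using fresh coins, $g_n$ is positive with probability $\frac58$ on the set and $\frac38$ off it. It is $\frac18$-weak at $n$, and its objective is at most $\frac14$ at every node.

Thus Definition 1 holds and $h_n$ maximizes $\Omega$ at $n$. With ties broken in favor of $h_n$, the algorithm builds this tree, and it does so level by level because all splits are even.

The $2^{m(J-1)}$ nodes that start stage $J$ lie on one level and have distinct parents. Their total weight is $2^{1-J}$, and each has label entropy $m\ln2$. As $G_t$ is nonincreasing,

$$G_t\ge2^{1-J}m\ln2\qquad\text{for all }t\le2^{m(J-1)}.$$

Finally, $N(\epsilon)=(J2^m)^C$ with $C=196\ln(1/\epsilon)$. Fix $J>C+1$. For large $m$ we have $\lceil N(\epsilon)\rceil\le2^{m(J-1)}$ and $2^{1-J}m\ln2>\epsilon$. $\square$

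### 4.2 Splits that are weak for every label

If the splits themselves are $\gamma$-weak, the labels can be followed one at a time, and $\ln k$ leaves the exponent. We use a square-root potential, an idea that Kearns and Mansour (1999) applied to two labels. Inequality (2) below is the classical bound on the Bhattacharyya coefficient (see Kailath, 1967).

**Theorem 2.** *Suppose each round splits a heaviest impure leaf by a hypothesis that is $\gamma$-weak there. Then*

$$G_t\le\sqrt k\,\big(\gamma(t+1)\big)^{-\gamma^2/2}.$$

*Moreover, for every $k$ and every $\epsilon\in(0,\frac16]$, any $t\ge N(\epsilon)$ splits give $G_t\le\epsilon$.*

*Proof.* Assume $G_t>0$. Put $\theta=\gamma^2\le\frac14$ and

$$\Phi=\sum_{n\in\mathcal L}\sum_i w(n)^{1-\theta/2}\sqrt{\pi_{ni}} .$$

Initially $\Phi\le\sqrt k$. At each split, Cauchy–Schwarz gives

$$\rho_i:=\sqrt{P_i\,p}+\sqrt{(1-p)(1-P_i)}\le\sqrt{(P_i+1-p)(p+1-P_i)}\le\sqrt{1-\theta}. \tag{2}$$

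The split multiplies the contribution of label $i$ at that leaf by

$$p^{\frac{1-\theta}2}\sqrt{P_i}+(1-p)^{\frac{1-\theta}2}\sqrt{1-P_i}\ \le\ \rho_i^{1-\theta}\big(\sqrt{P_i}+\sqrt{1-P_i}\big)^\theta\ \le\ e^{-\theta(1-\theta)/2}\,2^{\theta/2}\ \le\ 1,$$

where we used Hölder's inequality, then (2), then $1-\theta\ge\frac34>\ln2$. So $\Phi\le\sqrt k$ throughout.

Let $\tau$ be the largest weight of an impure leaf after $t$ splits. Pure leaves contribute nothing to $G_t$, and $u\ln(1/u)\le\sqrt u$, so $G_t\le\tau^{\theta/2}\Phi$. The largest impure weight never increases, so every node split so far had weight at least $\tau$. Each split has $\gamma\le p\le1-\gamma$, since some $P_i$ lies on each side of the mean $p$, at distance at least $\gamma$. All $t+1$ leaves therefore have weight at least $\gamma\tau$. Hence $\tau\le1/(\gamma(t+1))$, which proves the first claim.

For the second claim, the case $\ln k\le6$ follows from Theorem 1, whose proof needs only $\Omega\ge2\gamma$. Otherwise put $E=\ln(1/\epsilon)\ge\ln6$. We have $\gamma^2\ln t\ge E\ln k$ and $\gamma^2\ln(1/\gamma)\le\gamma(1-\gamma)\le\frac14$, so the first claim yields

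$$2\ln G_t\ \le\ \tfrac14-(E-1)\ln k\ \le\ \tfrac14-6(E-1)\ \le\ -2E. \qquad\square$$

## References

Choromanska, A., Agarwal, A., and Langford, J. (2013). Extreme multi class classification. In *NIPS Workshop on Extreme Classification*.

Choromanska, A., Choromanski, K., and Bojarski, M. (2016). On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223.

Choromanska, A. and Langford, J. (2015). Logarithmic time online multiclass prediction. In *NIPS*. arXiv:1406.1822.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. Wiley, second edition.

Daumé III, H., Karampatziakis, N., Langford, J., and Mineiro, P. (2017). Logarithmic time one-against-some. In *ICML*. arXiv:1606.04988.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.*, 15:52–60.

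Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 58:109–128.

Mansour, Y. and McAllester, D. (1999). Boosting with multi-way branching in decision trees. In *NIPS*.

Takimoto, E. and Maruoka, A. (2003). Top-down decision tree learning as information based boosting. *Theor. Comput. Sci.*, 292:447–464.
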